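# Regret Bounds for Prediction from a Sliding Window

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare worst-case and average-case regret for learners that see only their last $n$ examples. For mean estimation under squared error, we show that the best multiplier in a worst-case relative loss bound is exactly $\sec^{2n+2}\frac{\pi}{2n+2}$, even if nonlinear algorithms are allowed. As $n$ grows, adversarial data therefore costs $\pi^2/4$ times the Cramér-Rao rate. The same constant appears for nonquadratic losses. For losses that are $\lambda$-strongly convex and $G$-Lipschitz in the Euclidean norm, we give an algorithm with long-run regret at most $\pi^2G^2/(8\lambda(n+1))$ per trial, and we prove that $\pi^2/8$ cannot be lowered. For binary sequences under log loss, with comparison probabilities in a fixed interval $[\epsilon,1-\epsilon]$, the optimal regret per trial is asymptotic to $\pi^2/(8n)$, against $1/(2n)$ for independent data.

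## 1 The windowed inference problem

On trial $t$ a learner picks $w_t$ from a closed convex set $\mathcal W\subseteq\mathbb R^d$, sees a convex function $l_t$, and pays $l_t(w_t)$. Its regret against a comparison vector $u\in\mathcal U\subseteq\mathcal W$ is $\sum_{t=1}^T(l_t(w_t)-l_t(u))$.

Gordon [Gor99] bounds this regret for the MAP algorithm, which minimizes a prior loss plus the past losses. In his Section 7 he compares such a bound with average-case behavior. For estimating the mean of data with variance $\sigma^2$, gradient descent with constant rate $\eta$ has regret per trial at most $\sigma^2\eta/(1-\eta)$ in the worst case, and $\sigma^2\eta/(2-\eta)$ on independent data. He suggests that the factor of two between these is necessary.

That comparison concerns one algorithm, which forgets old examples at an exponential rate. We will fix how much may be remembered and optimize over all algorithms. A *window-$n$ algorithm* predicts
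$$w_t=A_t(l_{t-n},\dots,l_{t-1})$$
for measurable maps $A_t$, where $l_t$ is a fixed prior loss $l_0$ for $t\le0$. The algorithm has no other record of the past, including its own predictions. Our algorithms will use the same map on every trial, but our lower bounds do not assume this. Since the losses are convex, randomization does not reduce expected loss.

For a class of losses and a compact $\mathcal U$, the optimal regret per trial is
$$R_n=\inf_A\ \limsup_{T\to\infty}\ \sup_{l_1,\dots,l_T}\ \sup_{u\in\mathcal U}\ \frac1T\sum_{t=1}^T\bigl(l_t(w_t)-l_t(u)\bigr).$$
We write $R_n^{\rm iid}$ for the same quantity with expected regret under the worst i.i.d. law.

The obvious candidate, MAP applied to the window, fails. Take $l_t(w)=(w-z_t)^2$ with $z_t=\cos(\pi t/n)$. The window mean is close to $\frac2\pi\sin(\pi t/n)$, so its loss is about $1+4/\pi^2$ times that of $u=0$, however large $n$ is.

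We prove the following results.

* For squared error on $\mathbb R^d$, the best multiplier on the comparison loss is $\sec^{2n+2}\frac\pi{2n+2}=1+\frac{\pi^2}{4n}+O(n^{-2})$ (Theorem 2). For i.i.d. data it is $1+\frac1n$.
* For $\lambda$-strongly convex losses with subgradients of Euclidean norm at most $G$, we have $R_n\le\pi^2G^2/(8\lambda(n+1))$ (Theorem 1). No smaller constant works for all $n$ and all domains, even when $d=1$ (Corollary 1).
* For exponential families with bounded data and a compact parameter set on which the Fisher information is positive definite, $G^2/\lambda$ can be replaced asymptotically by the mean squared residual in the inverse Fisher metric (Theorem 3).
* For binary data under squared error or log loss, with comparison probabilities in $[\epsilon,1-\epsilon]$ for a fixed $0<\epsilon<\frac12$, we have $R_n/R_n^{\rm iid}\to\pi^2/4$ (Theorem 4).

The closest work on this model is by Schneider and Vodrahalli [SV24]. They show that windowed versions of mean-based algorithms fail in the experts problem, and they reach the optimal order $n^{-1/2}$ there by averaging overlapping restarts. For strongly convex losses, their averaging combined with [HAK07] gives $O(n^{-1}\ln n)$. Adding the linear weights of [LSB12] improves this to $2G^2/(\lambda(n+2))$. We also use overlapping restarts, but we couple them, and the coupling gives the optimal constant. Our choice of points at which to take gradients comes from last-iterate analyses of subgradient methods [ZG23, DCMM23].

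Lachance, Saff and Varga [LSV79] proved that a polynomial of degree at most $n$ with $p(0)=1$ and $p(1)=0$ has maximum modulus at least $\sec^{n+1}\frac\pi{2n+2}$ on the unit circle, and that this is attained. Their theorem already determines the multiplier of Theorem 2 among fixed linear forecasters whose weights sum to one. Our additions are lower bounds for all algorithms and for bounded data, and an algorithm for nonquadratic losses. Dar and Feder [DF14] study mean estimation with a different resource, the number of states of an automaton.

Section 2 collects facts about Gaussian sequences for the lower bounds. Section 3 gives the algorithm and its general analysis. Sections 4 to 7 prove the results above, and Section 8 shows that for regression the gap is unbounded.

## 2 Stationary Gaussian sequences

We need the parametrization of autoregressions by partial autocorrelations [BS73] and the Durbin-Levinson recursion [BD91]. Given any $r_1,\dots,r_m\in(-1,1)$, there is a stationary Gaussian autoregression $(X_i)$ of order $m$ with mean 0, variance 1, and partial autocorrelations $-r_1,\dots,-r_m$. For $0\le k\le m$, let $\sum_{j=1}^ka_{k,j}X_{i-j}$ be the best predictor of $X_i$ from the previous $k$ values. Its error variance $v_k$ and the number $\phi_k=1-\sum_ja_{k,j}$ are
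$$v_k=\prod_{j=1}^k(1-r_j^2),\qquad \phi_k=\prod_{j=1}^k(1+r_j).$$

Suppose we observe $k\le m+1$ consecutive values of $\mu+X_i$, where $\mu\sim\mathcal N(0,\tau^2)$ is independent of $X$. Given $\mu$, the successive prediction residuals are independent with laws $\mathcal N(\phi_j\mu,v_j)$, for $0\le j<k$. So the posterior of $\mu$ is Gaussian with variance
$$\frac1{J_k+\tau^{-2}},\qquad J_k=\sum_{j<k}\frac{\phi_j^2}{v_j}.\tag{1}$$

Our adversaries will take $r_k=\tan\alpha\,\tan k\alpha$ for an angle $0<\alpha<\frac\pi{2(m+1)}$. Then
$$1\pm r_k=\frac{\cos((k\mp1)\alpha)}{\cos\alpha\,\cos k\alpha}>0.$$
The products telescope, giving $\phi_k=1/(\cos^k\alpha\,\cos k\alpha)$ and
$$v_k=\frac{\cos((k+1)\alpha)}{\cos^{2k+1}\alpha\,\cos k\alpha},\qquad J_k=\frac{\tan k\alpha}{\tan\alpha}.\tag{2}$$
For the last formula, note that $\phi_k^2/v_k=(\tan((k+1)\alpha)-\tan k\alpha)/\tan\alpha$.

We will also use the following consequence of symmetry and unimodality. If $Y$ is Gaussian and $M>0$, then $E\min\{(Y-w)^2,M\}$ is smallest at $w=EY$.

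## 3 Proof strategy

Our algorithm starts a new run of MAP on every trial and discards it after $n+1$ trials. There are three steps in the analysis. We split each loss function among the active runs, bound the cost of one step of one run, and add up these costs with Gordon's potential function.

From now on, let $N=n+1$ and $\theta=\pi/(2N)$, and put
$$Q_k=\cos k\theta,\qquad p_k=Q_{k-1}-Q_k,\qquad h_k=Q_{k-1}^2-Q_k^2,\qquad H_k=\sum_{j=1}^kh_j=\sin^2k\theta .$$
A run on its $k$th trial receives a share $p_k$ of the gradient and a share $h_k$ of the curvature. Each set of shares sums to one over $1\le k\le N$. We will use
$$p_k\le\theta\sin k\theta,\qquad p_k^2/H_k\le\theta^2,\qquad H_k\ge(k/N)^2,\qquad \sum_{k=1}^nH_k=n/2.\tag{3}$$

Fix $w_0\in\mathcal W$ and a prior loss $l_0$ with gradient zero at $w_0$. The algorithm also needs a nonnegative strongly convex function $\psi_y$ with $\psi_y(0)=0$ for each $y\in\mathcal W$. We will choose these later. As in [Gor99], $l_t'$ denotes a fixed choice of subgradient.

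> **COUPLED MAP ALGORITHM:** Let $b_{t,1}=w_0$ and $L_{t,0}=0$ for all $t$. For $k=1,\dots,N$ define
> $$\begin{aligned}y_{t,k}&=\textstyle\sum_{j<k}p_jb_{t,j}+Q_{k-1}b_{t,k},\qquad g_{t,k}=l_t'(y_{t,k}),\\ m_{t,k}(x)&=p_k\,g_{t,k}\cdot(x-b_{t,k})+h_k\,\psi_{y_{t,k}}(x-b_{t,k}),\\ L_{t,k}&=L_{t-1,k-1}+m_{t,k},\qquad b_{t+1,k+1}=\arg\min_{x\in\mathcal W}L_{t,k}(x).\end{aligned}$$
> Predict $w_t=\sum_{k=1}^Np_kb_{t,k}$.

By induction on $k$, the points $b_{t,k}$ and $y_{t,k}$ depend only on $l_{t-k+1},\dots,l_{t-1}$, and $L_{t,k}$ depends only on $l_{t-k+1},\dots,l_t$. So this is a window-$n$ algorithm. The reason is that a run consults younger runs but never older ones. If the runs are cached, each trial takes $N$ subgradient evaluations.

For $t\le0$ we have $b_{t,k}=y_{t,k}=w_0$ and $g_{t,k}=0$. In particular $L_{0,k}(x)=H_k\psi_{w_0}(x-w_0)$.

### 3.1 Splitting a loss function

**Lemma 1** *Fix $t$ and $u\in\mathcal W$. Suppose that for each $k$ the function*
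$$f_k(q)=l_t\bigl(y_{t,k}+q(u-b_{t,k})\bigr)$$
*is $\sigma_k$-strongly convex on $[0,Q_{k-1}]$. Then*
$$l_t(u)-l_t(w_t)\ge\sum_{k=1}^N\Bigl(p_k\,g_{t,k}\cdot(u-b_{t,k})+\tfrac12h_k\sigma_k\Bigr).$$

PROOF: For $q\in[0,Q_{k-1}]$, the argument of $l_t$ is a convex combination of $b_{t,1},\dots,b_{t,k}$ and $u$, so it lies in $\mathcal W$. Put $x_k=\sum_{j\le k}p_jb_{t,j}+Q_ku$. Then $x_0=u$, $x_N=w_t$, and
$$l_t(x_{k-1})-l_t(x_k)=f_k(Q_{k-1})-f_k(Q_k).$$
The function $f_k(q)-q\,g_{t,k}\cdot(u-b_{t,k})-\sigma_kq^2/2$ is convex and has nonnegative right derivative at 0, so it is nondecreasing. Compare its values at $Q_{k-1}$ and $Q_k$, and sum over $k$. □

### 3.2 One-step regret

Write $\Delta_{t,k}=\min_{\mathcal W}L_{t-1,k-1}-\min_{\mathcal W}L_{t,k}$.

**Lemma 2** *Let $s=b_{t+1,k+1}-b_{t,k}$. Let $B$ be a positive definite matrix such that $L_{t,k}(x)-\frac12x^{\rm T}Bx$ is convex on the segment from $b_{t,k}$ to $b_{t+1,k+1}$. Then*
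$$\Delta_{t,k}\le\tfrac12p_k^2\,g_{t,k}^{\rm T}B^{-1}g_{t,k},\qquad s^{\rm T}Bs\le2p_k\|g_{t,k}\|\,\|s\|.$$

PROOF: Let $\tilde L(x)=L_{t,k}(x)-p_kg_{t,k}\cdot(x-b_{t,k})$. This is the sum of $L_{t-1,k-1}$ and a nonnegative function that vanishes at $b_{t,k}$, so $b_{t,k}$ minimizes it over $\mathcal W$. Hence $\tilde L(b_{t,k}+s)-\tilde L(b_{t,k})\ge\frac12s^{\rm T}Bs$. Since also $m_{t,k}(b_{t,k})=0$,
$$0\le\Delta_{t,k}\le-p_k\,g_{t,k}\cdot s-\tfrac12s^{\rm T}Bs.$$
Both claims follow. □

### 3.3 Amortized analysis

**Lemma 3** *For every $u\in\mathcal W$,*
$$-\sum_{t=1}^T\sum_{k=1}^Nm_{t,k}(u)\le\frac n2\psi_{w_0}(u-w_0)+\sum_{t=1}^T\sum_{k=1}^N\Delta_{t,k}.$$

PROOF: The potential of [Gor99] for one run is $\Phi_{t,k}=L_{t,k}(u)-\min_{\mathcal W}L_{t,k}\ge0$. It satisfies
$$-m_{t,k}(u)=\Phi_{t-1,k-1}-\Phi_{t,k}+\Delta_{t,k}.$$
Sum over $t$ and $k$. Since $\Phi_{t,0}=0$, the only potentials left with a positive sign are $\Phi_{0,1},\dots,\Phi_{0,n}$. By (3) they total $\frac n2\psi_{w_0}(u-w_0)$. □

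## 4 Strongly convex losses

**Theorem 1** *Suppose each $l_t$ is $\lambda$-strongly convex on $\mathcal W$ in the Euclidean norm, and $\|l_t'(w)\|\le G$ on $\mathcal W$. With $\psi_y(x)=\frac\lambda2\|x\|^2$, coupled MAP satisfies*
$$\sum_{t=1}^T\bigl(l_t(w_t)-l_t(u)\bigr)\le\frac{\pi^2G^2}{8\lambda(n+1)}\,T+\frac{\lambda n}4\|u-w_0\|^2$$
*for all $T$ and all $u\in\mathcal W$.*

PROOF: Lemma 1 with $\sigma_k=\lambda\|u-b_{t,k}\|^2$ gives $l_t(w_t)-l_t(u)\le-\sum_km_{t,k}(u)$. Lemma 2 with $B=\lambda H_kI$, together with (3), gives $\Delta_{t,k}\le\theta^2G^2/(2\lambda)$. Now apply Lemma 3 and use $N\theta^2=\pi^2/(4N)$. □

The proof shows where $\pi$ comes from. Any decreasing schedule from $Q_0=1$ to $Q_N=0$ would give the bound
$$\frac{G^2}{2\lambda}\sum_k\frac{(Q_{k-1}-Q_k)^2}{1-Q_k^2}$$
per trial. For small steps the $k$th term is approximately the squared increment of $\arccos Q_k$, and these increments must add up to $\pi/2$.

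## 5 Mean estimation

For $l_t(w)=\|w-z_t\|^2$ on $\mathcal W=\mathbb R^d$ we can solve the problem at every window size. We set $z_t=0$ for $t\le0$ and write
$$c(n)=\sec^{2N}\theta .$$

**Theorem 2** *There is a window-$n$ algorithm such that, for all $T$, all data and all $u$,*
$$\sum_{t=1}^T\|w_t-z_t\|^2\le c(n)\Bigl(\sum_{t=1}^T\|u-z_t\|^2+\frac n2\|u\|^2\Bigr).$$
*Conversely, suppose a window-$n$ algorithm satisfies*
$$\sum_{t=1}^T\|w_t-z_t\|^2\le c\sum_{t=1}^T\|u-z_t\|^2+D(u)\tag{4}$$
*for all $T$, all data and all $u$, where $D$ is any finite function. Then $c\ge c(n)$.*

PROOF: For the upper bound we use a lossless lattice filter [Vai93]. The choice of equal rotation angles is familiar from interaction-free measurement [KWH+95]. Put $x_{t,0}=z_t$ and $s_{t,0}=0$, and for $1\le k\le N$ let
$$\begin{aligned}x_{t,k}&=\cos\theta\;x_{t,k-1}-\sin\theta\;s_{t-1,k-1},\\ s_{t,k}&=\sin\theta\;x_{t,k-1}+\cos\theta\;s_{t-1,k-1}.\end{aligned}$$
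Both are fixed linear combinations of $z_{t-k+1},\dots,z_t$, and the coefficient of $z_t$ in $x_{t,N}$ is $\cos^N\theta$. So the equation $x_{t,N}=\cos^N\theta\,(z_t-w_t)$ defines a window-$n$ algorithm.

The constant input $u$ produces $x_{t,k}=u\cos k\theta$ and $s_{t,k}=u\sin k\theta$, and in particular $x_{t,N}=0$. We may therefore run the filter on $z_t-u$ without changing $x_{t,N}$. In that run $s_{0,k}=-u\sin k\theta$. Rotations preserve length, so
$$\|x_{t,k}\|^2+\|s_{t,k}\|^2=\|x_{t,k-1}\|^2+\|s_{t-1,k-1}\|^2.$$
Summing over $t$ and $k$ gives
$$\sum_{t=1}^T\|x_{t,N}\|^2\le\sum_{t=1}^T\|z_t-u\|^2+\sum_{k=1}^n\|s_{0,k}\|^2.$$
By (3) this is the claimed bound.

For the lower bound we may put the data on a line, so take $d=1$. Let $z_t=\mu+X_t$ as in Section 2, with $m=n$ and $\alpha<\theta$. For $t>n$, the law of $z_t$ given the window is Gaussian. By (1) its variance is
$$V=v_n+\frac{\phi_n^2}{J_n+\tau^{-2}}.$$
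So $E\min\{(w_t-z_t)^2,M\}\ge E\min\{V\xi^2,M\}$ for every $M$, where $\xi$ is standard normal.

On the other hand, taking $u=\mu$ in (4) shows that for each $\mu$,
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^TE\bigl[\min\{(w_t-z_t)^2,M\}\bigm|\mu\bigr]\le c.$$
These averages are bounded by $M$, so the reverse Fatou lemma gives $c\ge E\min\{V\xi^2,M\}$. Let $M\to\infty$ and then $\tau\to\infty$. By (1) and (2),
$$c\ge v_n\frac{J_{n+1}}{J_n}=\frac{\sin N\alpha}{\cos^{2n+1}\alpha\,\sin n\alpha}.$$
As $\alpha\uparrow\theta$, we have $\sin N\alpha\to1$ and $\sin n\alpha\to\cos\theta$. The right side tends to $c(n)$. □

For example, with $n=2$ the algorithm predicts $(2z_{t-1}+z_{t-2})/3$, and $c(2)=64/27$.

On i.i.d. data the window mean has multiplier $1+1/n$ in expectation. The same lower bound argument with all $r_k=0$ shows that this is optimal. The ratio of the best worst-case regret to the best average-case regret is therefore $n(c(n)-1)$. It equals 3 at $n=1$ and tends to $\pi^2/4\approx2.47$.

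## 6 Exponential families

Theorem 1 uses the smallest curvature anywhere in $\mathcal W$, while the Cramér-Rao bound uses the Fisher information at the optimum. In this section we recover the local quantity.

Let $\mathcal W$ be compact. Let $F$ be twice continuously differentiable near $\mathcal W$, with positive definite Hessian. Consider
$$l_t(w)=F(w)-w\cdot z_t,$$
where $z_t$ ranges over a bounded set. Up to terms that do not involve $w$, these are matching losses in the sense of [Gor99], and they include the log losses of exponential families. Put
$$\gamma_t(u)=(z_t-F'(u))^{\rm T}F''(u)^{-1}(z_t-F'(u)).$$

**Theorem 3** *For each $\epsilon>0$ there is a constant $K$ such that, for every $n$, some window-$n$ algorithm satisfies*
$$\sum_{t=1}^T\bigl(l_t(w_t)-l_t(u)\bigr)\le\frac{\pi^2}{8N}\sum_{t=1}^T\bigl(\gamma_t(u)+\epsilon\bigr)+K\Bigl(\frac T{N^2}+N\Bigr)$$
*for all $T$, all data and all $u\in\mathcal W$.*

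PROOF: Constants below may depend on $F$, $\mathcal W$, $\epsilon$ and the bound on the data, but on nothing else. Suppose $\lambda I\preceq F''\preceq\Lambda I$ and $\|l_t'\|\le G$ on $\mathcal W$. Choose $\zeta\in(0,1/5)$ so that $\gamma/(1-4\zeta)\le\gamma+\epsilon/2$ whenever $0\le\gamma\le G^2/\lambda$. Choose $\delta>0$ so that $F''(x)\succeq(1-\zeta)F''(y)$ for all $x,y\in\mathcal W$ within distance $\delta$ of each other.

*The surrogate losses.* Let $\kappa=\lambda\delta/(2\sqrt\Lambda)$. Let $\chi(r)=r^2/2$ for $0\le r\le\kappa$, and $\chi(r)=\kappa r-\kappa^2/2$ for $r>\kappa$. Run coupled MAP with
$$\psi_y(x)=(1-3\zeta)\,\chi\Bigl(\sqrt{x^{\rm T}F''(y)x}\Bigr)+\tfrac12\zeta\lambda\|x\|^2.$$

Write $x=u-b_{t,k}$ and $y=y_{t,k}$. If $\|x\|\le\delta$, we can take $\sigma_k=(1-\zeta)x^{\rm T}F''(y)x$ in Lemma 1. If $\|x\|>\delta$, we take $\sigma_k=\lambda\|x\|^2$, and the value of $\chi$ above is at most $\kappa\sqrt\Lambda\|x\|\le\lambda\|x\|^2/2$. In both cases $\sigma_k/2\ge\psi_y(x)+\zeta\lambda\|x\|^2/2$. Lemmas 1 and 3 now bound the regret by
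$$O(N)+\sum_{t,k}\Delta_{t,k}-\frac{\zeta\lambda}2\sum_{t,k}h_k\|b_{t,k}-u\|^2.\tag{5}$$

*One step.* We measure how far a run has strayed from $u$ by
$$e_{t,k}=\|b_{t,k}-u\|^2+\|y_{t,k}-u\|^2,\qquad \mathcal E_{t,k}=\frac1{k^2}+e_{t,k}+\frac1{H_k}\sum_{j=1}^kh_je_{t-k+j,j}.$$
We claim that, for a constant $K_1$,
$$\Delta_{t,k}\le\tfrac12\theta^2\bigl(\gamma_t(u)+\epsilon+K_1\mathcal E_{t,k}\bigr).\tag{6}$$
Lemma 2 always applies with $B=\zeta\lambda H_kI$. With (3) it gives
$$\Delta_{t,k}\le\frac{\theta^2G^2}{2\zeta\lambda},\qquad\|b_{t+1,k+1}-b_{t,k}\|\le\frac{\pi G}{\zeta\lambda k}.\tag{7}$$

By uniform continuity of $F''$, there is a constant $r>0$ with the following property. If $b,y\in\mathcal W$ are within $r$ of $u$, then $\psi_y(\cdot-b)$ is quadratic on the ball of radius $r$ about $u$, with Hessian at least $(1-\frac72\zeta)F''(u)$.

Suppose $\mathcal E_{t,k}$ is below a sufficiently small constant $\mathcal E_0$. By (7), both $b_{t,k}$ and $b_{t+1,k+1}$ lie in that ball. By Markov's inequality, the indices $j\le k$ with $e_{t-k+j,j}>r^2$ have total weight $\sum h_j\le\zeta H_k/2$. Their terms in $L_{t,k}$ are convex, so the remaining terms allow us to use $B=(1-4\zeta)H_kF''(u)$ in Lemma 2. Also, $g_{t,k}=F'(y_{t,k})-z_t$, so for small $\mathcal E_0$ we have $g_{t,k}^{\rm T}F''(u)^{-1}g_{t,k}\le\gamma_t(u)+\epsilon/2$. By the choice of $\zeta$, this proves (6) when $\mathcal E_{t,k}<\mathcal E_0$.

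When $\mathcal E_{t,k}\ge\mathcal E_0$, (6) follows from (7) with $K_1=G^2/(\zeta\lambda\mathcal E_0)$.

*Summation.* We have $h_j=\sin\theta\,\sin((2j-1)\theta)\le2j\theta^2$. So (3) gives $h_j\sum_{k=j}^N1/H_k\le\pi^2$. Convexity of the squared norm and $p_j\le\theta$ give
$$\sum_k\|y_{t,k}-u\|^2\le(1+N\theta)\sum_k\|b_{t,k}-u\|^2.$$
Terms with a nonpositive time index occur only for $t<N$, and each $\mathcal E_{t,k}$ is bounded. Hence, for a constant $K_2$,
$$\tfrac12\theta^2K_1\sum_{t,k}\mathcal E_{t,k}\le\frac{K_2}{N^2}\Bigl(T+N^2+\sum_{t,k}\|b_{t,k}-u\|^2\Bigr).$$

Finally, $h_k\ge\min\{2k-1,\,2N-2k+1\}/N^2$. So $\zeta\lambda h_k/2\ge K_2/N^2$ for all but a bounded number of indices $k$. The negative term of (5) absorbs the last sum except at those indices, which contribute $O(T/N^2)$. Substituting (6) into (5) completes the proof. □

## 7 Binary sequences

The adversary of Section 5 uses unbounded data, so it does not show that Theorems 1 and 3 are sharp. We now simulate it with coin flips.

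Let $z_t\in\{-1,1\}$. Predictions are means, with $\mathcal W=[-1,1]$ and $\mathcal U=[-\rho,\rho]$ for a fixed $\rho\in(0,1)$.

**Theorem 4** *As $n\to\infty$, the squared error $(w-z_t)^2$ has*
$$R_n\sim\frac{\pi^2}{4n},\qquad R_n^{\rm iid}\sim\frac1n,$$
*and the log loss $-\ln\frac{1+wz_t}2$ has*
$$R_n\sim\frac{\pi^2}{8n},\qquad R_n^{\rm iid}\sim\frac1{2n}.$$

### 7.1 Upper bounds

For squared error, clip the predictions of Theorem 2 to $[-1,1]$. The best $u\in\mathcal U$ has loss at most $T$, so $R_n\le c(n)-1$.

For log loss, fix $\rho'\in(\rho,1)$. Apply Theorem 3 with $F(w)=\ln(2\cosh w)$, on the natural parameters whose means lie in $[-\rho',\rho']$. Let $\bar z$ be the mean of the data.

* If $|\bar z|\le\rho'$, compare with the parameter of mean $\bar z$. It is the best constant prediction, and it has $\sum_t\gamma_t=T$.
* If $|\bar z|>\rho'$, compare with the nearer endpoint. It beats every member of $\mathcal U$ by a fixed positive amount per trial. For large $n$ this exceeds our $O(1/n)$ regret per trial against the endpoint.

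Since $\epsilon$ is arbitrary, $\limsup nR_n\le\pi^2/8$.

For i.i.d. data, the window mean has expected regret at most $1/n$ under squared error. Under log loss, [BS04] gives estimators whose expected Kullback-Leibler error is at most $(1+o(1))/(2n)$, uniformly over Bernoulli laws.

### 7.2 The adversary

Shrinking $\mathcal U$ cannot increase regret, so assume $\rho\le1/2$. Let $[x]$ denote $x$ clipped to $[-\rho,\rho]$.

Fix $m$, $\alpha$ and $\tau$ as in Section 2, and an integer $P>m$. Rescale $X$ by $v_m^{-1/2}$, so that its innovations have variance 1, and write $a_j=a_{m,j}$. Divide the trials into blocks of length $\ell=\lceil n/m\rceil$, and group the blocks into episodes of $P$ blocks each.

Draw $\mu\sim\mathcal N(0,\tau^2)$ once, and let $u=[\mu/\sqrt\ell]$. Given $\mu$, generate the episodes independently as follows. Draw $S_{1-m},\dots,S_0$ as $m$ consecutive values of $\mu+X_i$. Then for $i=1,\dots,P$, put
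$$\nu_i=\phi_m\mu+\sum_{j=1}^ma_jS_{i-j},\qquad\beta_i=[\nu_i/\sqrt\ell].$$
Fill block $i$ with independent signs of mean $\beta_i$, and let $S_i$ be their sum divided by $\sqrt\ell$.

We will let $n\to\infty$ with $m,\alpha,\tau,P$ fixed. For $i\ge1$, let $\tilde S_i$ be $S_i$ plus independent uniform noise on $(-\ell^{-1/2},\ell^{-1/2})$. The possible values of $S_i$ are $2\ell^{-1/2}$ apart, so $\tilde S_i$ determines $S_i$.

The local limit theorem for the binomial distribution holds uniformly over success probabilities in $[\frac14,\frac34]$. Apply it to one block at a time. It shows that the joint density of $(\mu,S_{1-m},\dots,S_0,\tilde S_1,\dots,\tilde S_P)$ converges pointwise to that of $(\mu,\mu+X_{1-m},\dots,\mu+X_P)$. By Scheffé's lemma the laws converge in total variation. In particular, the probability of any clipping in a given episode tends to zero.

### 7.3 The lower bound

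Consider squared error first. For a trial $t$ in block $i$, the conditional mean of $z_t$ given everything generated earlier is $\beta_i$. The expected regret on this trial is therefore
$$E(w_t-\beta_i)^2-E(u-\beta_i)^2.\tag{8}$$

*The second term.* By induction on $i$, the fourth moments of $S_i$ and $\nu_i$ are bounded independently of $n$. Convergence in law then gives
$$\ell\,E(u-\beta_i)^2\to\operatorname{Var}\sum_ja_jX_{i-j}=\frac1{v_m}-1.\tag{9}$$

*The first term.* Suppose $i>m$. The window lies within blocks $i-m,\dots,i$. Given the block sums, the order of the signs within each block is uniformly random and independent of $\mu$. So
$$f=\sqrt\ell\,w_t-\sum_ja_jS_{i-j}$$
can be treated as a randomized function of $\tilde S_{i-m},\dots,\tilde S_i$. When no clipping occurs, $\sqrt\ell(w_t-\beta_i)=f-\phi_m\mu$.

In the Gaussian limit, by (1) and our rescaling, the posterior variance of $\phi_m\mu$ given these $m+1$ values is
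$$V=\frac{\phi_m^2}{v_mJ_{m+1}+\tau^{-2}}.$$
Convergence in total variation implies that, for each fixed $M$,
$$E\min\{\ell(w_t-\beta_i)^2,M\}\ge E\min\{V\xi^2,M\}-o(1),$$
uniformly over algorithms and trials. Since $M$ is arbitrary, $\ell\,E(w_t-\beta_i)^2\ge V-o(1)$, again uniformly. For $i\le m$ we bound the first term of (8) below by zero.

*Taking limits.* Average over whole episodes and use $n/\ell\to m$. This gives
$$\liminf_{n\to\infty}nR_n\ge m\Bigl(\bigl(1-\tfrac mP\bigr)V-\bigl(\tfrac1{v_m}-1\bigr)\Bigr).$$
Let $P,\tau\to\infty$. Because $\phi_m^2=v_m(J_{m+1}-J_m)$, formula (2) turns the right side into
$$\frac{m\sin\alpha}{\cos m\alpha\,\sin((m+1)\alpha)}-m\Bigl(\frac{\cos^{2m+1}\alpha\,\cos m\alpha}{\cos((m+1)\alpha)}-1\Bigr).$$
Fix $\omega\in(0,\pi/2)$, put $\alpha=\omega/m$, and let $m\to\infty$. The limit is
$$\frac\omega{\sin\omega\cos\omega}-(\omega\tan\omega-\omega^2)=\omega^2+\omega\cot\omega.$$
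This tends to $\pi^2/4$ as $\omega\to\pi/2$.

*Log loss.* The two squares in (8) become Kullback-Leibler divergences. By Pinsker's inequality the first is at least $(w_t-\beta_i)^2/2$. The second is $O((u-\beta_i)^2)$ on $[-\frac12,\frac12]$, and it is $(\frac12+o(1))(u-\beta_i)^2$ as $u,\beta_i\to0$. So (9) holds for it with an extra factor of $\frac12$, and the resulting lower bound is $\pi^2/8$.

*Independent data.* If we take all $r_k=0$, the data are i.i.d. given $\mu$, with $v_m=\phi_m=1$ and $J_{m+1}=m+1$. The same argument gives the lower bounds on $R_n^{\rm iid}$. This completes the proof of Theorem 4. □

**Corollary 1** *For every $C<\pi^2/8$ there is a one-dimensional problem satisfying the assumptions of Theorem 1 with $R_n>CG^2/(\lambda(n+1))$ for all large $n$.*

PROOF: Take $l_t(w)=\frac12(w-z_t)^2$ with $z_t=\pm1$, and $\mathcal W=\mathcal U=[-\rho,\rho]$. Then $\lambda=1$ and $G=1+\rho$. Restricting the predictions cannot help the learner, so Theorem 4 gives $\liminf nR_n\ge\pi^2/8$. Choose $\rho$ so that $C(1+\rho)^2<\pi^2/8$. □

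## 8 Regression problems

In all of the problems above, every trial supplies curvature. Without that assumption the ratio $R_n/R_n^{\rm iid}$ can be unbounded. Take $l_t(w)=(y_t-wx_t)^2$ with $x_t\in\{0,1\}$, $y_t\in\{-1,1\}$ and $\mathcal W=\mathcal U=[-1,1]$.

For i.i.d. data, predict the mean label of the $k$ examples in the window that have $x=1$, or predict 0 if $k=0$. If $q=\Pr(x=1)$, the expected regret per trial is at most $q\,E\frac2{k+1}\le\frac2{n+1}$.

An adversary can instead draw $u$ uniformly from $[-1,1]$ and alternate two phases of $n$ trials each. In the first phase $(x_t,y_t)=(0,1)$, which clears the window of information. In the second, $x_t=1$ and the labels are independent with mean $u$. After $k$ such labels, the Bayes risk for estimating $u$ is $\frac2{3(k+2)}$. So
$$R_n\ge\frac1{2n}\sum_{k=0}^{n-1}\frac2{3(k+2)}\sim\frac{\ln n}{3n}.$$

## 9 Conclusion

For learners restricted to a window of $n$ examples, we have shown that adversarial data raises the optimal regret by an asymptotic factor of $\pi^2/4$ in mean estimation and in the two binary prediction problems of Section 7. Coupled MAP attains the corresponding constant for all Euclidean strongly convex losses with bounded subgradients.

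We have not determined the best constant for the non-Euclidean gauges of [Gor99]. We have shown Theorem 3 to be sharp only for the binary examples. Our log loss result also keeps the comparison probabilities away from 0 and 1, and we do not know whether $\pi^2/8$ remains correct without that restriction.
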